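# MAXIMAL BETTI NUMBERS OF THE FIXED POINT SET OF A SATURATED LINEAR NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed point sets of Brain-State-in-a-Box networks $x\mapsto\sigma(Wx)$ on $[0,1]^n$, with no finiteness or genericity assumption. Botelho proved that such a set is either infinite or has at most $3^n-2^n+1$ points. We show that her bound extends to connected components and fails for homology. At most $3^{n-d}-2^{n-d}+1$ components have dimension $d$ or more, and this is sharp for all $0\le d\le n$. The largest possible first Betti number is $(\frac1{27}+o(1))\,n3^n$. For $k\ge1$, the largest $k$-th Betti number is zero if $n\le 2k$, and otherwise equals $(n/k)^k3^n$ up to a factor exponential in $k$.

## 1. INTRODUCTION

The Brain-State-in-a-Box model of Anderson, Silverstein, Ritz, and Jones [1] updates the activities of $n$ neurons by applying a matrix and then clipping the result to a cube. Its fixed points are the candidates for stored memories. Isolated fixed points represent discrete items, whereas continua of fixed points are used to represent analog quantities such as eye position [15].

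Most work on the equilibria of this model and its relatives concerns isolated points; see, for instance, [8] and [12]. Botelho [5] proved that a network on $[0,1]^n$ without bias has either a continuum of fixed points or at most $3^n-2^n+1$ of them, and she characterized the matrices that attain this number. Her theorem leaves open how complicated the continuum can be. The fixed points solve a box-constrained linear complementarity problem, so they form a finite union of polytopes (cf. [6]). They also lie on a variety cut out by $n$ cubics, and the Betti numbers of that variety have sum at most $3\cdot5^{n-1}$ [14]. Components of solution sets have been counted for monotone vector variational inequalities [11], and Betti numbers have been estimated for decision regions of feedforward networks in [3] and [9]. We know of no earlier sharp estimate for the homology of the fixed point set of a recurrent network.

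In this paper we determine how far Botelho's bound extends when finiteness is dropped. It remains true for components, and it has an exact refinement in every dimension (Theorem 3.1). It is false for the first Betti number: an explicit network has $\beta_1\ge(n-7)3^{n-3}$ (Proposition 4.1). Our main result is that this example is asymptotically optimal among all networks, however degenerate their matrices (Theorem 5.1). We also find the maximum of each higher Betti number $\beta_k$ up to a factor exponential in $k$, and we show that the sum of the Betti numbers can exceed $3^n$ by an exponential factor (Theorem 4.1). The upper bounds on Betti numbers allow a bias vector, and the examples need none.

Several ideas are borrowed. Inequality (2.2) is an elementary case of the refined Bézout inequality (cf. [10, §12.3]). The example in Section 4 is a three-branched version of the surfaces that Coxeter [7] assembled from polygons, four at each vertex, which also arise as intersections of quadrics [13]. The sweep by a linear function in Section 5 is polyhedral Morse theory in the sense of Banchoff [2].

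## 2. BASIC DEFINITIONS AND NOTATION

A *network* with $n$ neurons is a map $T(x)=\sigma(Wx+\theta)$ of $[0,1]^n$, where $W$ is a real $n\times n$ matrix, $\theta\in\mathbf R^n$, and $\sigma(s)=\min(1,\max(0,s))$ acts on each coordinate. The network is *unbiased* if $\theta=0$; this is the model of [5]. We write $X$ for the set of fixed points, $O$ for the origin, and $\beta_k$ for the Betti numbers over an arbitrary fixed field. A *flat* is an affine subspace of $\mathbf R^n$.

Put $w_i(x)=(Wx+\theta)_i-x_i$. Then $x\in X$ if and only if, for every $i$, one of the following conditions holds:

$$
(0)\ \ x_i=0,\ w_i\le0;\qquad (*)\ \ w_i=0,\ 0\le x_i\le1;\qquad (1)\ \ x_i=1,\ w_i\ge0. \tag{2.1}
$$

Let $h_{i,0}=x_i$, $h_{i,*}=w_i$, and $h_{i,1}=x_i-1$. At a point of $X$, condition $(a)$ holds for the index $i$ exactly when $h_{i,a}$ vanishes.

**Definition 2.1.** A *label* is an element $c$ of $\{0,*,1\}^n$. Its flat and its *piece* are

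$$Z_c=\{x: h_{i,c_i}(x)=0\text{ for all }i\},\qquad P_c=X\cap Z_c .$$

Two labels $c,c'$ form an *edge in direction $i$* if they differ only at position $i$ and one of them has $*$ there. The *wall* of this edge is $P_c\cap P_{c'}$. An index $i$ is *tight* at $x\in X$ if $w_i(x)=0$ and $x_i\in\{0,1\}$. We denote by $t(x)$ the number of indices tight at $x$, and by $Q(x)$ the set of labels whose pieces contain $x$.

There are $2n3^{n-1}$ edges. The number $\deg c$ of edges at $c$ is $n$ plus the number of stars in $c$. With the edges it contains, $Q(x)$ is the graph of a cube of dimension $t(x)$.

**Remark 2.1.** By (2.1), $P_c$ is a convex polytope, possibly empty. It is cut out of $Z_c$ by one linear inequality for each edge at $c$, and equality in that inequality defines the wall of the edge. Hence any intersection of pieces is a face of each of them, and the faces of the pieces form a polytopal complex with union $X$. A *vertex* of $X$ means a vertex of this complex. It is a vertex of every piece that contains it.

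**Remark 2.2.** If a vertex $v$ lies in $P_c$, then $\dim Z_c\le t(v)$. Indeed, exactly $t(v)$ of the inequalities defining $P_c$ are equalities at $v$.

Many labels may describe the same part of $X$. The next definition selects a smaller family that still covers $X$.

**Definition 2.2.** Given a label $c$, we define flats $\mathbf R^n=Z^0\supset Z^1\supset\dots\supset Z^n$ and a label $\rho(c)$ by the following rule, for $i=1,\dots,n$.

- If some $h_{i,a}$ vanishes identically on $Z^{i-1}$, position $i$ is *forced*. We let $\rho(c)_i$ be the first such $a$ in the order $0,*,1$, and put $Z^i=Z^{i-1}$.
- Otherwise we put $\rho(c)_i=c_i$ and $Z^i=Z^{i-1}\cap\{h_{i,c_i}=0\}$.

We use $\rho(c)$ only when $Z^n\neq\emptyset$. In that case $d(c)$ denotes the number of forced positions, and $c$ is *reduced* if $\rho(c)=c$.

**Proposition 2.1.** *If $Z_c\ne\emptyset$, then $\rho(c)$ is a reduced label, $Z_c\subset Z_{\rho(c)}$, and $\dim Z_{\rho(c)}=d(c)$. If $c$ is reduced, then $\rho^{-1}(c)$ consists of the $3^{d(c)}$ labels that agree with $c$ at its unforced positions. Consequently, the pieces of the reduced labels cover $X$, and*

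$$\sum_{c\ \mathrm{reduced}}3^{d(c)}\le3^n. \tag{2.2}$$

*Proof:* By induction, $Z^i$ contains $Z_c$ and is the zero set of the functions $h_{j,\rho(c)_j}$ with $j\le i$. The unforced $j$ alone suffice to define it. Each unforced step lowers the dimension by one, so $\dim Z^n=d(c)$.

The rule never consults an entry of $c$ at a forced position. Changing such entries therefore changes neither the flats nor $\rho(c)$; in particular $\rho(\rho(c))=\rho(c)$. Conversely, $\rho(c)$ determines the flats, hence the forced positions and the entries of $c$ at the other positions. The fibers of $\rho$ are disjoint, which gives (2.2). $\square$

## 3. NETWORKS WITH A MAXIMUM NUMBER OF COMPONENTS

In this section we extend the bound of [5] to infinite fixed point sets.

**Theorem 3.1.** *Let $0\le d\le n$. For an unbiased network, $X$ has at most $3^{n-d}-2^{n-d}+1$ connected components of dimension at least $d$. The bound is attained for every $n$ and $d$.*

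*Proof:* The *word* of a reduced label $c$ is the sequence of its entries at the unforced positions. It has length $n-d(c)$. The rule of Definition 2.2 reads this word one letter at a time and determines where it ends. Hence distinct reduced labels have distinct words, and none of these words is an initial segment of another. Since $h_{i,0}$ and $h_{i,*}$ are linear, $O\in Z_c$ if the word of $c$ has no letter $1$.

Consider a component of dimension at least $d$ that does not contain $O$. It contains a piece $P_c$ with $c$ reduced and $d(c)\ge d$. As $O\in X$ and $O\notin P_c$, the word of $c$ contains a $1$. Extend this word by zeros to length $n-d$. Different components give different extended words, and there are $3^{n-d}-2^{n-d}$ words of that length containing a $1$. Adding the component of $O$ gives the bound.

For sharpness let $m=n-d$, and consider $m$ neurons with $w_i=(m+1)x_i-\sum_jx_j$. For a label with $r$ ones and $s$ stars, the equations of $Z_c$ have a unique solution, whose starred coordinates equal $r/(m+1-s)$. This solution satisfies (2.1). It is $O$ if $r=0$. If $r\geq1$ its starred coordinates lie in $(0,1)$, so it determines the label. There are thus exactly $3^m-2^m+1$ fixed points. Adjoining $d$ uncoupled neurons with $x_i\mapsto\sigma(x_i)$ replaces each of them by a $d$-cube. $\square$

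**Corollary 3.1.** *If an unbiased network has $3^n-2^n+1$ components of fixed points, then $X$ is finite.*

*Proof:* Otherwise some reduced label has a word $u$ of length less than $n$. The word $u10\cdots0$ of length $n$ is then not the extension by zeros of the word of any reduced label. So the count above, with $d=0$, is strict. $\square$

The networks with a maximum number of components are therefore exactly those studied in [5].

## 4. BETTI NUMBERS OF THE FIXED POINT SET

We now turn to homology in positive degrees.

**Theorem 4.1.** *Let $k\ge1$.*

1. *If $n\le2k$, every network has $\beta_k(X)=0$.*
2. *If $n\ge2k+1$, every network has $\beta_k(X)\le(n/k)^k3^n$, and some unbiased network has $\beta_k(X)\ge(3^{-10}n/k)^k3^n$.*
3. *Every network has $\sum_{j\geq 0}\beta_j(X)\le\lambda^n$, where $\lambda=(3+\sqrt{17})/2<3.57$. For all large $n$, some unbiased network has $\sum_{j\geq0}\beta_j(X)\ge3.03^n$.*

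The proof uses one lemma and two constructions. Put $\tilde\beta_0=\max(\beta_0-1,0)$, and $\tilde\beta_k=\beta_k$ for $k\ge1$. For compact polyhedra $A,B$ and $k\ge1$, the Mayer–Vietoris sequence gives

$$\beta_k(A\cup B)\le\beta_k(A)+\beta_k(B)+\tilde\beta_{k-1}(A\cap B). \tag{4.1}$$

For $k\geq0$ define

$$f(D,k)=2^k\binom{D-k-1}{k}3^{D-2k}\ \text{ if }D\ge2k+1,\qquad f(D,k)=0\ \text{ otherwise}.$$

Pascal's rule gives $f(D,k)=3f(D-1,k)+2f(D-2,k-1)$ for $k\ge1$.

**Lemma 4.1.** *If $Z$ is a flat of dimension $D$ and $Y=X\cap Z$, then $\beta_0(Y)\le3^D$, $\tilde\beta_k(Y)\le f(D,k)$ for all $k\geq0$, and $\sum_j\beta_j(Y)\le\lambda^D$.*

*Proof:* We use induction on $D$; the case $D=0$ is trivial. If $Z$ is contained in some $Z_c$, then $Y=P_c\cap Z$ is convex and there is nothing to prove.

Otherwise there is an index $i$ for which no $h_{i,a}$ vanishes identically on $Z$. Each set $H_a=Z\cap\{h_{i,a}=0\}$ is then empty or a hyperplane of $Z$, and $Y$ is the union of the three sets $Y_a=X\cap H_a$. Hence $\beta_0(Y)\le3^D$, which also settles $k=0$.

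Starting from $Y_*$, adjoin $Y_0$ and then $Y_1$, omitting $Y_a$ if $H_a=H_*$. Since $Y_0\cap Y_1=\emptyset$, the intersection at each step is $X\cap H_*\cap H_a$, where $H_*\cap H_a$ is empty or has dimension $D-2$. By (4.1) and induction,

$$\beta_k(Y)\le3f(D-1,k)+2f(D-2,k-1)=f(D,k)\qquad(k\ge1).$$

In the same way, the sum of the Betti numbers is at most $3$ if $D=1$, and at most $3\lambda^{D-1}+2\lambda^{D-2}=\lambda^D$ if $D\ge2$. $\square$

Both constructions use two kinds of neurons. An *integrator* has the update $p\mapsto\sigma(p)$, so every value of $p$ in $[0,1]$ is fixed. A *switch* has the update $x_i\mapsto\sigma(2x_i-\ell_i)$, where $\ell_i$ is a linear function of the state. For a switch, (2.1) reads

$$
(0)\ \ x_i=0,\ \ell_i\ge0;\qquad(*)\ \ x_i=\ell_i,\ 0\le\ell_i\le1;\qquad(1)\ \ x_i=1,\ \ell_i\le1. \tag{4.2}
$$

The pieces whose labels have $*$ at every integrator cover $X$, so we list only the symbols of the switches.

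**Proposition 4.1.** *For every $n\ge8$ there is an unbiased network with $\beta_1(X)\ge(n-7)3^{n-3}$.*

*Proof:* Take two integrators $p_1,p_2$ and $m=n-2$ switches $x_1,\dots,x_m$. Put

$$\tau_i=\frac i{m+1},\qquad\varepsilon=\frac1{2m},\qquad y=\varepsilon\sum_{j=1}^mx_j,$$

$$a(\tau)=\tau^2-4\tau+8,\qquad L(\tau)=y\tau^2-10p_2\tau+10p_1,\qquad\ell_i=\frac{L(\tau_i)}{a(\tau_i)}.$$

Each $\ell_i$ is linear in the state, so the network is unbiased. Note that $a(\tau_i)>5$.

Fix $c\in\{0,*,1\}^m$ and $(p_1,p_2)$. The equations of $Z_c$ express each $x_i$ in terms of $y$. Substituting them in the definition of $y$ gives an equation $y=\alpha y+\alpha'$ with $0\le\alpha\le1/10$. So $Z_c$ is a plane with coordinates $(p_1,p_2)$, and $X$ is a union of at most $3^m$ polygons, segments, and points.

We now exhibit many vertices at which four polygons meet. Fix $i<j$ and put

$$\kappa_l=\frac{(\tau_l-\tau_i)(\tau_l-\tau_j)}{a(\tau_l)}.$$

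Then $|\kappa_l|<1/5$, and $\kappa_l>0$ for $l\notin[i,j]$. Let $\gamma$ assign a symbol to each switch other than $i$ and $j$, with no star between $i$ and $j$. Let $N_1$ and $N_*$ be its numbers of ones and stars, and let $\kappa$ be the sum of $\kappa_l$ over its stars. Then $0\le\varepsilon\kappa\le1/10$.

*Case 1.* Suppose that $\gamma_l=1$ for $i<l<j$ and that $N_1\ge1$. Impose the equations prescribed by $\gamma$, together with $x_i=\ell_i=x_j=\ell_j=0$. These force $L(\tau)=y(\tau-\tau_i)(\tau-\tau_j)$, so $\ell_l=y\kappa_l$. The system has a unique solution, given by

$$y=\frac{\varepsilon N_1}{1-\varepsilon\kappa}\in(0,1),\qquad10p_1=y\tau_i\tau_j,\qquad10p_2=y(\tau_i+\tau_j).$$

Here $\ell_l<1$ for all $l$, and $\ell_l>0$ for $l\notin[i,j]$.

*Case 2.* Suppose that $\gamma_l=0$ for $i<l<j$. Impose the equations prescribed by $\gamma$, together with $x_i=\ell_i=x_j=\ell_j=1$. With $z=1-y$, these force $a(\tau)-L(\tau)=z(\tau-\tau_i)(\tau-\tau_j)$, so $\ell_l=1-z\kappa_l$. The unique solution is given by

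$$z=\frac{1-\varepsilon(2+N_1+N_*)}{1-\varepsilon\kappa}\in(0,1),\qquad10p_1=8-z\tau_i\tau_j,\qquad10p_2=4-z(\tau_i+\tau_j).$$

Here $\ell_l>0$ for all $l$, and $\ell_l<1$ for $l\notin[i,j]$.

In both cases $p_1,p_2\in(0,1)$, and the inequalities in (4.2) prescribed by $\gamma$ hold strictly. So the solution $v$ is a fixed point at which exactly $i$ and $j$ are tight. By uniqueness, the two inequalities that are equalities at $v$ are independent on each of the four planes $Z_c$, $c\in Q(v)$. The four pieces are therefore polygons with a corner at $v$, and $v$ has valence $4$ in the $1$-skeleton of $X$. The set $Q(v)$ determines $i$, $j$, $\gamma$, and the case, so all these vertices are distinct.

The number of vertices from Case 2 is

$$S=\sum_{g=1}^{m-1}(m-g)3^{m-g-1}=\frac{(2m-3)3^{m-1}+1}4 .$$

Case 1 gives $S-(m-1)2^{m-2}$ vertices. Since $(m-1)2^{m-1}\le3^{m-1}$, there are at least $(m-2)3^{m-1}$ in all.

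The Euler characteristic is

$$\chi(X)=\#\{\text{polygons}\}+\sum_v\Big(1-\tfrac12\operatorname{val}(v)\Big).$$

A vertex of valence less than $2$ belongs to no polygon. It is either a piece by itself, contributing $1$, or an end of a piece that is a segment, contributing $1/2$. Thus each of the $3^m$ pieces accounts for at most $1$ among the positive terms, while each vertex constructed above contributes $-1$. Therefore

$$\beta_1(X)\ge-\chi(X)\ge(m-2)3^{m-1}-3^m=(n-7)3^{n-3}.\qquad\square$$

In particular, $\beta_1(X)$ can exceed $3^n-2^n+1$ for every $n\ge34$.

**Proposition 4.2.** *If $k\ge1$ and $n\ge2k+1$, some unbiased network has $\beta_k(X)\ge1$.*

*Proof:* Extra neurons with zero rows and columns do not change the topology of $X$, so we may assume $n=2k+1$. Take $k$ integrators and $k+1$ switches, with $\ell_i=p_i$ for $i\le k$ and $\ell_{k+1}=\sum_ip_i$. Every piece projects injectively to the $p$-coordinates, so $\dim X\le k$.

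The pieces with labels in $\{0,*\}^k\times\{*,1\}$ are $2^{k+1}$ copies of the simplex $\{p\ge0,\ \sum p_i\le1\}$. Its barycentric coordinates are $p_1,\dots,p_k,1-\sum p_i$. Two copies meet exactly where these coordinates vanish at all the positions in which their labels differ. Their union is thus homeomorphic to the boundary of a cross-polytope, a $k$-sphere. Its fundamental cycle does not bound in $X$, because $\dim X\le k$. $\square$

*Proof of Theorem 4.1:* Lemma 4.1 with $Z=\mathbf R^n$ gives statement 1 and the upper bound in statement 3. It also gives

$$\beta_k(X)\le(2/9)^k(en/k)^k3^n\le(n/k)^k3^n.$$

For the lower bounds, note that the fixed point set of a block diagonal matrix is the product of those of its blocks. If $n\ge8k$, split the neurons into $k$ blocks of size at least $r=\lfloor n/k\rfloor\ge8$, and use Proposition 4.1 in each. Since $r-7\ge(r+1)/9$, the Künneth formula gives

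$$\beta_k(X)\ge\Big(\frac{r-7}{27}\Big)^k3^n\ge\Big(\frac n{243k}\Big)^k3^n.$$

If $2k<n<8k$, then $(3^{-10}n/k)^k3^n\le1$ and Proposition 4.2 suffices.

Finally, Proposition 4.1 gives $\beta_1\ge3^{89}$ with $88$ neurons. Using $\lfloor n/88\rfloor$ such blocks, and zero rows and columns for the remaining neurons, we obtain a Betti number of at least $3^{89\lfloor n/88\rfloor}$. Since $3^{89/88}>3.037$, statement 3 follows. $\square$

Taking coefficients modulo $2$ in statement 1 gives the following.

**Corollary 4.1.** *If a component of $X$ is a closed manifold of dimension $k\ge1$, then $n\ge2k+1$.*

## 5. NETWORKS WITH AN ASYMPTOTICALLY MAXIMUM FIRST BETTI NUMBER

For $k=1$, Lemma 4.1 and Proposition 4.1 differ by a factor of about six. In this section we show that the example has the correct constant.

**Theorem 5.1.** *There is an absolute constant $C$ such that every network with $n\ge2$ neurons satisfies*

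$$\beta_1(X)\le\Big(\frac1{27}+\frac C{\log n}\Big)n3^n.$$

*Consequently, the maximum of $\beta_1(X)$ is $(\frac1{27}+o(1))n3^n$, both over unbiased networks and over all networks.*

The constant arises as follows. There are at most $3^{n-2}$ reduced labels with two-dimensional flats, a typical label has $4n/3$ edges, and four polygons meeting at a corner create one cycle. The work is to show that pieces of other dimensions, and pieces meeting in other ways, do no better. This takes three lemmas.

Fix a linear function $\varphi$ that takes distinct values at the vertices of $X$. The *bottom* and *top* of a nonempty face are its vertices of least and greatest value. A label or an edge is *born at $v$* if $v$ is the bottom of its piece or wall. The labels and edges of the cube $Q(v)$ that are not born at $v$ form a graph $\Lambda(v)$. Let $r(v)$ be the number of components of $\Lambda(v)$.

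**Remark 5.1.** If $z\in X$ and $\varphi(z)<\varphi(v)$, then $Q(z)\cap Q(v)$ is empty or a subcube, and all its labels and edges lie in $\Lambda(v)$. In particular, if $c\in\Lambda(v)$, then $c$ and $\rho(c)$ lie in the same component of $\Lambda(v)$, because $P_c\subset P_{\rho(c)}$.

**Lemma 5.1.** $\beta_1(X)\le\sum_v\max(r(v)-1,0)$, *the sum being over the vertices of $X$.*

*Proof:* The nerve theorem [4] states that a finite union of convex polytopes is homotopy equivalent to the complex of subfamilies with nonempty intersection. Applied to the pieces, it shows that $X$ is homotopy equivalent to the union of the full simplices $\Delta(v)$ on the sets $Q(v)$.

Adjoin these simplices in increasing order of $\varphi(v)$. A face of $\Delta(v)$ is already present exactly when the corresponding pieces have a common point below $v$. So $\Delta(v)$ meets the previous union in a complex that contains $\Lambda(v)$ and has the same vertex set. This complex has at most $r(v)$ components, and (4.1) gives the result. $\square$

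Fix an integer $K\ge1$, and call a vertex $v$ *light* if $t(v)\le K$. Let $cc'$ be an edge in direction $i$ with nonempty wall. Position $i$ is forced for both labels or for neither, since they agree before $i$. We call the edge *regular* if

- position $i$ is not forced,
- $c$ and $c'$ have the same forced positions, and
- $\rho(c)$ and $\rho(c')$ agree outside position $i$.

Otherwise the edge is *irregular*. An edge joining two reduced labels with the same value $d$ of $d(\cdot)$ is a *reduced edge of rank $d$*. If $cc'$ is regular, then $\rho(c)\rho(c')$ is a reduced edge. If in addition $c$ is reduced, then so is $c'$.

**Lemma 5.2.** *At most $2K3^K\cdot3^n$ irregular edges have a light vertex in their wall.*

*Proof:* Let $cc'$ be such an edge, in direction $i$, and let $v$ be a light vertex in its wall. Remark 2.2, applied to $\rho(c)$ and $\rho(c')$, gives $d(c),d(c')\le K$.

*Case 1.* Position $i$ is forced. Each label $c$ with $d(c)\le K$ has at most $2K$ edges in forced directions. So this case covers at most $2K3^n$ edges.

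*Case 2.* Position $i$ is not forced. Since the edge is irregular, there is a least $l>i$ for which the set of symbols $a$ with $h_{l,a}\equiv0$ on $Z^{l-1}$ differs between the two labels. Interchanging $c$ and $c'$ if necessary, choose $a$ such that $h_{l,a}$ vanishes identically on $Z^{l-1}(c)$ but not on $Z^{l-1}(c')$.

The two labels have the same forced positions before $l$. Let $Y$ be the flat defined by $h_{j,c_j}=0$ for the unforced $j<l$ other than $i$. Then

$$Z^{l-1}(c)=Y\cap\{h_{i,c_i}=0\},\qquad Z^{l-1}(c')=Y\cap\{h_{i,c'_i}=0\}.$$

The affine function $h_{l,a}$ vanishes on the first of these sets, which is nonempty, but not on all of $Y$. Hence $h_{l,a}=\mu h_{i,c_i}$ on $Y$, with $\mu\ne0$.

Let $\tilde c$ be obtained from $\rho(c)$ by writing $c'_i$ at position $i$ and $a$ at position $l$. Then $v\in P_{\tilde c}$ and $Z_{\tilde c}\subset Y$. On $Z_{\tilde c}$ both $h_{i,c'_i}$ and $h_{l,a}$ vanish, and so does $h_{i,c_i}$. Thus $P_{\tilde c}$ contains a light vertex, and $i$ is tight at every point of $P_{\tilde c}$. There are at most $K3^n$ pairs $(\tilde c,i)$ with these two properties.

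The pair $(\tilde c,i)$ determines $c'_i=\tilde c_i$. It also determines $c_i$, which is the other symbol satisfied at index $i$ on $P_{\tilde c}$. Writing $c_i$ back in position $i$ of $\tilde c$ gives a label that differs from $\rho(c)$ at most in the forced position $l$. Applying $\rho$ to it recovers $\rho(c)$. By Proposition 2.1 at most $3^K$ choices remain for $c$, and $c$ then determines $c'$. So this case covers at most $K3^K3^n$ edges.

The lemma follows since $2\le3^K$. $\square$

A light vertex is *exceptional* if it is the top or bottom of a piece, or of the wall of an irregular edge. The other light vertices are *ordinary*. By Lemma 5.2, the number of exceptional vertices is at most

$$2\cdot3^n+4K3^K3^n\le6K3^K3^n. \tag{5.1}$$

Let $e_2(v)$ and $e_3(v)$ be the numbers of reduced edges born at $v$ that have rank $2$ and rank at least $3$, respectively.

**Lemma 5.3.** *If $v$ is ordinary, then $r(v)-1\le\frac12e_2(v)+e_3(v)$.*

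*Proof:* We may assume $r(v)\ge2$. Since $v$ is neither the top nor the bottom of any piece, every label of $Q(v)$ lies in $\Lambda(v)$, and every piece containing $v$ has dimension at least $2$. Moreover, an edge is regular if $v$ is the top or bottom of its wall.

An edge $cc'$ of $Q(v)$ that joins two different components of $\Lambda(v)$ is born at $v$, hence regular. By Remark 5.1, the reduced edge $\rho(c)\rho(c')$ joins the same two components, so it too is born at $v$. Since $Q(v)$ is connected, we can choose a spanning tree on the components of $\Lambda(v)$ whose links are reduced edges born at $v$. They all have rank at least $2$.

Let each reduced edge of rank $2$ born at $v$ pay $1/4$ to the component of each of its two ends. The total paid is $e_2(v)/2$.

We claim that a component $A$ containing a reduced label $c$ with $d(c)=2$ either receives at least $1$, or receives at least $1/2$ and contains half of the labels of $Q(v)$.

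The piece $P_c$ is a polygon that spans $Z_c$, and $v$ is not its bottom. So $P_c$ has a side $s$ with top $v$. By Remark 2.1, $s$ is the wall of some edge $cc''$. This edge is regular, so $c''$ is reduced, $d(c'')=2$, and $P_{c''}$ is also a polygon with side $s$.

Let $z$ be an interior point of $s$. Then $Q(z)$ is a subcube of $Q(v)$ containing $c$ and $c''$, and it lies in $A$ by Remark 5.1. Its codimension $u=t(v)-t(z)$ is at least $1$, since $v$ is a vertex of $P_c$ and $z$ is not.

Let $g\in\{c,c''\}$, and let $i$ be one of the $u$ indices tight at $v$ but not at $z$. Consider the edge of $Q(v)$ at $g$ in direction $i$. Its wall is a face of the polygon $P_g$ that contains $v$ but not $s$. So the wall is either $\{v\}$ or the other side of $P_g$ at $v$. That side rises from $v$, because $v$ is not the top of $P_g$. In both cases the edge is born at $v$. It is therefore regular, and hence reduced of rank $2$.

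Thus $A$ receives at least $2u/4$. This is at least $1$ unless $u=1$, in which case $Q(z)$ is half of $Q(v)$. The claim is proved.

Call a component *deficient* if it contains a reduced label with $d(c)=2$ and receives less than $1$. If there are two deficient components, they fill $Q(v)$. Then $r(v)=2$, and together they receive at least $1$, as required.

Otherwise, root the spanning tree at the deficient component, or anywhere if there is none. Consider the link from a component other than the root to its parent. If the link has rank at least $3$, it is counted in $e_3(v)$. If it has rank $2$, the component receives at least $1$. Summing over these $r(v)-1$ components completes the proof. $\square$

*Proof of Theorem 5.1:* We divide the sum in Lemma 5.1 into three parts.

*Vertices that are not light.* At least $t$ edges leave any nonempty proper set of vertices of a $t$-cube. If $r(v)\ge2$, it follows that more than $K$ edges of $Q(v)$ leave each component of $\Lambda(v)$. All of them are born at $v$, and each leaves at most two components. So $r(v)$ is at most $2/K$ times the number of edges born at $v$. Each of the $2n3^{n-1}$ edges is born at most once. These vertices therefore contribute at most $4n3^{n-1}/K$.

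*Exceptional vertices.* Each has $r(v)\le2^K$. By (5.1), they contribute at most $6K6^K3^n$.

*Ordinary vertices.* Let $R_2$ and $R_3$ be the sets of reduced labels with $d(c)=2$ and $d(c)\ge3$. By Lemma 5.3, these vertices contribute at most

$$\frac14\sum_{c\in R_2}\deg c+\frac12\sum_{c\in R_3}\deg c .$$

For a uniformly random label, $\deg c$ has mean $4n/3$ and variance $2n/9$. Hence $\sum_c|\deg c-4n/3|\le\sqrt n\,3^n$. The contribution is thus at most

$$\frac n3|R_2|+\frac{2n}3|R_3|+\sqrt n\,3^n\le\frac n{27}\big(9|R_2|+27|R_3|\big)+\sqrt n\,3^n\le\Big(\frac n{27}+\sqrt n\Big)3^n,$$

where the last step is (2.2).

Adding the three parts gives

$$\beta_1(X)\le\Big(\frac n{27}+\sqrt n+\frac{4n}{3K}+6K6^K\Big)3^n.$$

For $n\ge36$ take $K=\lfloor\frac12\log_6n\rfloor$, so that $6^K\le\sqrt n$. This proves the stated bound. Smaller $n$ are covered by Lemma 4.1 after increasing $C$. Proposition 4.1 gives the matching lower bound. $\square$

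## 6. CONCLUSIONS

We have measured the infinite alternative in Botelho's dichotomy. A continuum of fixed points never increases the maximum number of components, and requiring the components to have dimension at least $d$ costs exactly $d$ neurons. It does allow more homology than any finite fixed point set has: the first Betti number reaches $(\frac1{27}+o(1))n3^n$ and no more. Homology in degree $k\ge1$ is possible exactly when there are at least $2k+1$ neurons.

The extremal examples rely on exactly tuned integrators, and we make no claim that their fixed points are stable. Two quantitative questions remain open. One is the leading constant of the maximum of $\beta_k$ for fixed $k\ge2$. The other is the exponential growth rate of the maximum sum of Betti numbers, which we have placed between $3.03$ and $3.57$.
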